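\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\h}{\vec h}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\Vs}{V_{\rm st}}
\newcommand{\Vp}{V_{\rm per}}
\newcommand{\Vb}{\overline V}

\title{When pulsed resources beat steady resources in a reaction diffusion advection population model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-run net benefit, population size minus a quadratic resource cost, for a logistic reaction diffusion advection equation with smooth time-independent advection and no-flux boundary condition. We compare its supremum over all bounded time-periodic controls with its supremum over all bounded steady controls. In dimension $d\le4$, a suitable gradient advection and cost constant make the ratio of the two arbitrarily large. In dimension $d\ge5$ they are always equal. For $d=3,4$ they are equal if and only if the steady problem has an optimal control which nowhere exceeds twice the population density. For $d=3$ and small diffusion, this condition fails whenever a streamline enters the habitat transversally and stays in it for longer than four times the cost constant. Whenever the two suprema differ and the resource bound is large enough, the finite-horizon optimal controls do not become steady as the horizon grows.
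\end{abstract}

\section{Introduction}
We consider the long-run control of the resource $m(x,t)$ in the logistic equation
\begin{equation}\label{state}
\begin{cases}
u_t-\nabla\cdot[\mu\nabla u-u\h]=u(m-u)&\text{in }Q_T=\Omega\times(0,T),\\
\mu\partial_\nu u-u\h\cdot\nu=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0&\text{in }\Omega .
\end{cases}
\end{equation}
Throughout, $\Omega\subset\R^d$ is bounded, connected and smooth, $\mu>0$, the advection $\h\in C^\infty(\overline\Omega;\R^d)$ does not depend on time, and $u_0\in L^\infty(\Omega)\cap H^1(\Omega)$ is non-negative and not identically zero. The problem, posed by Bao, Li, Liang and Zhao \cite{BLLZ}, is to maximize the net benefit
\begin{equation}\label{J}
J(m)=\int_{Q_T}(u-Bm^2)\,dxdt\qquad\text{over}\qquad U=\{m\in L^\infty(Q_T):0\le m\le M\},
\end{equation}
where $B>0$ is the cost constant.

Neither the habitat nor the cost changes with time. We ask whether there is nevertheless a lasting advantage in letting the resource change with time. Call $(u,m)$ a \emph{$\tau$-periodic pair} if $u,m$ are bounded, non-negative, $\tau$-periodic in $t$, and satisfy the first two lines of \eqref{state} weakly. Call it a \emph{steady pair} if it does not depend on $t$. Set
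\[
\Vs=\sup_{\text{steady pairs}}\int_\Omega(u-Bm^2),\qquad
V_\tau=\sup_{\tau\text{-periodic pairs}}\frac1\tau\int_{Q_\tau}(u-Bm^2),\qquad
\Vp=\sup_{\tau>0}V_\tau .
\]
No common bound $M$ is imposed in these suprema. Thus $\Vp>\Vs$ means that one bounded periodic control beats, by a fixed margin, all bounded steady controls of any size.

The effect of a steady resource on the total population has been studied intensively since the work of Lou \cite{Lou}. Ding, Finotti, Lenhart, Lou and Ye \cite{DFLLY} introduced the steady net benefit problem, without advection and with a prescribed amount of resource. Mazari, Nadin and Privat \cite{MNP} proved that the optimal steady resources are bang-bang when there is no quadratic cost. For the parabolic equation, Mazari \cite{Maz} obtained the bang-bang property for time-independent resources in one dimension. Bao et al.\ \cite{BLLZ} let the resource depend on time. They proved that \eqref{J} has a maximizer, characterized it by an adjoint equation, and obtained uniqueness for small $T$ and large $B$. Their simulations, with $T=1$, show the optimal resource being displaced by the advection. A related problem was treated by Bintz and Lenhart \cite{BL}. These results do not tell whether the motion of the optimal resource is only a transient.

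In many control problems it is only a transient. This is the turnpike property \cite{PZ,Pig}. On the other hand, periodic operation can be superior for finite-dimensional systems \cite{BFG}, and non-stationary strategies can be superior in potential mean field games \cite{Mas}. In ecology, Hutson, Shen and Vickers \cite{HSV} showed that temporal variation of a resource with given time average cannot lower the growth rate at low density. That comparison involves neither crowding nor cost. To our knowledge, $\Vp$ and $\Vs$ have not been compared before. Our main results are the following.

\begin{thm}[The gain from time dependence]\label{T1}
Let $\Omega\subset\R^d$ and $\mu>0$ be given.
\begin{enumerate}
\item[(i)] If $1\le d\le4$, then for every $K>1$ there are a smooth gradient field $\h$ and a constant $B>0$ such that $\Vp\ge K\Vs>0$.
\item[(ii)] If $d\ge5$, then $\Vp=\Vs$ for every $\h$ and $B$.
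\end{enumerate}
\end{thm}

To decide the question for a given advection, we use a steady problem in which individuals can also be bought, at unit price $4B$, and released at a rate $\sigma(x)$. A \emph{steady triple} consists of bounded non-negative functions $u,m,\sigma$ on $\Omega$ satisfying the no-flux condition and
\[
-\nabla\cdot[\mu\nabla u-u\h]=u(m-u)+\sigma .
\]
Let $\Vb$ be the supremum of $j(u,m,\sigma)=\int_\Omega(u-Bm^2-4B\sigma)$ over steady triples. It is the value of a concave maximization problem (Lemma \ref{Lconc}). We also introduce the condition
\begin{equation}\tag{C}\label{C}
\Vs\text{ is attained by a steady pair with }m\le2u\text{ a.e.\ in }\Omega .
\end{equation}

\begin{thm}[The characterization of steady optimality]\label{T2}
We have $\Vs\le\Vp\le\Vb$, and $J(m)\le T\Vb+4B\int_\Omega u_0$ for every $T$ and every bounded $m\ge0$. Moreover:
\begin{enumerate}
\item[(i)] If $d\ge3$, then $V_\tau=\Vb$ for every period $\tau>0$.
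\item[(ii)] In every dimension, \eqref{C} implies that $\Vp=\Vs$ and that the optimal steady pair is unique.
\item[(iii)] If $d=3$ or $4$, then $\Vp=\Vs$ if and only if \eqref{C} holds.
\end{enumerate}
\end{thm}

So in a three-dimensional habitat, an optimal steady control with $m>2u$ on a set of positive measure is beaten by periodic controls of every period. The fields in Theorem \ref{T1}(i) are specially designed, but the next result shows that ordinary currents also violate \eqref{C}.

\begin{thm}[Currents in three dimensions]\label{T3}
Let $d=3$. Suppose that a solution of $\dot x=\h(x)$ starts at a point of $\partial\Omega$ where $\h\cdot\nu<0$, and lies in $\Omega$ for $0<t\le t_*$, where $t_*>4B$. Then there is $\mu_0>0$ such that $\Vp>\Vs$ for all $0<\mu<\mu_0$.
\end{thm}

Finally we return to the finite-horizon problem.

\begin{thm}[The long-time behavior of the optimal control]\label{T4}
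There is $M_0=M_0(\Omega,\mu,\h,B)$ such that the following holds for each fixed $M\ge M_0$ and $u_0$. Let $m_T$ be any maximizer of \eqref{J} and $u_T$ its state.
\begin{enumerate}
\item[(i)] If $\Vp>\Vs$, then
\[
\liminf_{T\to\infty}\frac{J(m_T)}T>\Vs,\qquad
\liminf_{T\to\infty}\ \inf_{g\in L^2(\Omega)}\frac1T\int_{Q_T}|m_T(x,t)-g(x)|^2\,dxdt>0 .
\]
\item[(ii)] If \eqref{C} holds and $(\bar u,\bar m)$ is the optimal steady pair, then
$\frac1T\int_{Q_T}(|u_T-\bar u|^2+|m_T-\bar m|^2)\to0$.
\end{enumerate}
For $d=3,4$, exactly one of these two cases occurs.
\end{thm}

The constants $2$ and $4B$ come from the inequality $u(m-u)\le m^2/4$. A unit of net growth costs at least $4B$, with equality when $m=2u$. A steady nursery must make up for its own emigration, so it is efficient only above a certain output, and the rest of the habitat may need much less. A pulsed nursery can work at its efficient output for a fraction of the time. When $d\ge3$, very small pulsed nurseries can be placed anywhere. When $d\ge5$, the same is true of steady ones.

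Section 2 contains the preliminary lemmas, Section 3 the proofs of the four theorems, and Section 4 examples and remarks on the scope of the results.

\section{Preliminary lemmas}
Write $\A u=\nabla\cdot[\mu\nabla u-u\h]$, understood weakly with the no-flux condition, and $\A^*p=\mu\Delta p+\h\cdot\nabla p$. Then $\int p\A u=\int u\A^*p$ whenever $p\in H^2(\Omega)$ and $\partial_\nu p=0$. We treat two settings together:
\[
\begin{array}{llll}
\text{steady:}&\Q=\Omega,&P=-\A,&d_*=d;\\
\text{periodic:}&\Q=\Omega\times(\R/\tau\mathbb Z),&P=\partial_t-\A,&d_*=d+2 .
\end{array}
\]
Let $H$ be $H^1(\Omega)$, respectively $L^2(\R/\tau\mathbb Z;H^1(\Omega))$, and let $X=\{u\in H:Pu\in L^\infty(\Q)\}$.

There is a smooth $\psi$, with $0<\psi\le1$ on $\overline\Omega$, such that $\A\psi=0$. The substitution $u=\psi v$ turns $P$ into an operator with Neumann condition and no zero order term. Hence the usual $L^q$ estimates and maximum principles apply \cite{GT,Lie}. In particular, functions in $X$ are continuous on $\overline\Q$, and for large $\Lambda$ the map $P+\Lambda:X\to L^\infty(\Q)$ is a bijection with order preserving inverse. By the energy estimate and the Rellich or Aubin--Lions theorem, this inverse is compact from $H^*$ to $L^2(\Q)$.

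\begin{lem}\label{Lsub}
Let $m,\sigma\ge0$ be bounded, and let $u\in X$ satisfy $Pu\le u_+(m-u_+)+\sigma$. Then there is $\hat u\in X$ with $\hat u\ge u_+$ and $P\hat u=\hat u(m-\hat u)+\sigma$. A non-negative solution is either zero or has a positive minimum.
\end{lem}
\begin{proof}
Both $u$ and $0$ are subsolutions, and a large multiple of $\psi$ is a supersolution above them. Monotone iteration from this supersolution gives $\hat u$. The last statement follows from the strong maximum principle and Hopf's lemma.
\end{proof}

The pair $u=m=\ep\psi$ shows that $\Vs>0$. Integrating the equation of a steady triple gives $\int u^2\le\int(m^2+2\sigma)$, so that $j\le\int(u-Bu^2)$. Consequently
\begin{equation}\label{apriori}
\Vb\le|\Omega|/(4B),\qquad\text{and}\qquad \|u\|_2,\ \|m\|_2\le|\Omega|^{1/2}/B\quad\text{whenever }j\ge0 .
\end{equation}
In the same way, $\|u\|_{L^2(\Q)}\le\|m\|_{L^2(\Q)}$ for periodic pairs.

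The next three lemmas are in the steady setting. For $(u,s)\in\R^2$ define
\[
\Phi(u,s)=\max_{0\le q\le4}\Big\{qs+q\Big(1-\frac q4\Big)u_+^2\Big\}=
\begin{cases}0,&s\le-u_+^2,\\ (u+s/u)^2,&|s|<u_+^2,\\ 4s,&s\ge u_+^2 .\end{cases}
\]
This function is convex, and it is non-decreasing and $4$-Lipschitz in $s$.

\begin{lem}\label{Lconc}
$\Vb$ is the supremum over $X$ of the concave functional $I(u)=\int_\Omega[u-B\Phi(u,-\A u)]$.
\end{lem}
\begin{proof}
If $u,m,\sigma\ge0$, $s=u(m-u)+\sigma$ and $0\le q\le4$, then
\[
qs+q(1-q/4)u^2=qmu-q^2u^2/4+q\sigma\le m^2+4\sigma .
\]
Hence $j\le I(u)$ for every steady triple. Conversely, let $u\in X$ and $s=-\A u$. In the three cases defining $\Phi$, take $(m,\sigma)$ equal to $(0,0)$, $(u+s/u,0)$ and $(2u_+,s-u_+^2)$. These functions are bounded and non-negative, $m^2+4\sigma=\Phi(u,s)$, and $s\le u_+(m-u_+)+\sigma$. Lemma \ref{Lsub} gives $I(u)\le\Vb$.
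\end{proof}

The multiplier of this concave problem gives a dissipation identity, of the kind used in economic optimal control \cite{AAR}.

\begin{lem}\label{Lmult}
There are $\bar u\in L^2(\Omega)$ and $p\in H^2(\Omega)$ with $\bar u\ge0$, $0\le p\le4B$ and
\begin{equation}\label{adj}
\A^*p=2\theta\bar u-1,\qquad\partial_\nu p=0,\qquad\text{where }\theta=p\Big(1-\frac p{4B}\Big)>0\text{ a.e.},
\end{equation}
which have the following property. Put $D(u,m)=\int_\Omega[\theta(u-\bar u)^2+B(m-\frac{pu}{2B})^2]$. Every steady triple satisfies
\begin{equation}\label{id1}
\Vb-j(u,m,\sigma)=D(u,m)+\int_\Omega(4B-p)\sigma,
\end{equation}
and every solution of \eqref{state} with bounded $m\ge0$, as well as every periodic pair, satisfies
\begin{equation}\label{id2}
\int_\Omega(u-Bm^2)+\frac d{dt}\int_\Omega pu=\Vb-D(u,m)\qquad\text{for a.e. }t .
\end{equation}
\end{lem}
\begin{proof}
The function $G(f)=\sup_{u\in X}\int[u-B\Phi(u,f-\A u)]$ on $L^1(\Omega)$ is concave, non-increasing and $4B$-Lipschitz, and $G(0)=\Vb$. It has a supergradient at $0$. Thus $G(f)\le\Vb-\int pf$ for all $f$, with some $0\le p\le4B$. Given $u\in X$, take $m=pu_+/(2B)$ and $f=\A u+u_+(m-u_+)$. Then $G(f)\ge\int(u-Bm^2)$, and we obtain
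\[
L(u):=\int(u-\theta u_+^2+p\A u)\le\Vb\qquad\text{for all }u\in X .
\]
For a steady triple, completing the square gives
\begin{equation}\label{sq}
L(u)-j(u,m,\sigma)=\int\Big[B\Big(m-\frac{pu}{2B}\Big)^2+(4B-p)\sigma\Big]\ge0 .
\end{equation}
So $L(u_n)\to\Vb$ along a maximizing sequence of triples. By \eqref{apriori} we may assume $u_n\rightharpoonup\bar u\ge0$ in $L^2$. For $\varphi\in X$,
\[
\Vb\ge L(u_n+\varphi)\ge L(u_n)+\int[(1-2\theta u_n)\varphi+p\A\varphi-\theta\varphi^2].
\]
Let $n\to\infty$, and then replace $\varphi$ by $\pm\ep\varphi$. This gives $\int[(1-2\theta\bar u)\varphi+p\A\varphi]=0$. Let $\hat p\in H^2$ solve $(\Lambda-\A^*)\hat p=\Lambda p+1-2\theta\bar u$ with $\partial_\nu\hat p=0$. Then $\int(p-\hat p)(\Lambda-\A)\varphi=0$ for all $\varphi\in X$. Hence $p=\hat p$, which proves the equation in \eqref{adj}. On a level set of $p$ we have $\A^*p=0$ a.e., whereas $\A^*p=-1$ where $\theta=0$. Therefore $\theta>0$ a.e.

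Now $L(u)=\int\theta(2\bar uu-u_+^2)$. Since $X$ is dense in $L^2$, we get $\int\theta\bar u^2\le\Vb$. Since $L(u_n)\le\int\theta\bar u^2$, equality holds. Then \eqref{sq} becomes \eqref{id1}. Finally, $\frac d{dt}\int pu=\int[(2\theta\bar u-1)u+pu(m-u)]$, and the same completion of squares gives \eqref{id2}.
\end{proof}

Part (a) of the next lemma is a sufficient condition of a familiar type; compare \cite{ADH}.

\begin{lem}\label{LC}
(a) If \eqref{C} holds, then $\Vs=\Vb$, and $(\bar u,\frac{p\bar u}{2B})$ is the only optimal steady pair.

(b) If $d\le4$ and $\Vs=\Vb$, then \eqref{C} holds.
\end{lem}
\begin{proof}
(a) Let $(u,m)$ be as in \eqref{C}. Then $I(u)=\Vs$, and $\min u>0$ because $\Vs>0$. For $\varphi\in X$ and small $\ep>0$, put $u_\ep=u+\ep\varphi$, $s_\ep=-\A u_\ep$ and $m_\ep=(u_\ep+s_\ep/u_\ep)_+$. Lemma \ref{Lsub} gives $\int(u_\ep-Bm_\ep^2)\le\Vs$. Moreover,
\[
m_\ep^2-\Phi(u_\ep,s_\ep)=(s_\ep/u_\ep-u_\ep)_+^2=O(\ep^2),
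\]
because $s_0/u-u=m-2u\le0$. Thus $I(u_\ep)\le I(u)+O(\ep^2)$. Concavity gives $I(u+\varphi)\le I(u)$, so $\Vb=\Vs$. Uniqueness follows from \eqref{id1}.

(b) Let $(u_n,m_n)$ be maximizing steady pairs. They are bounded in $L^2$, and $D(u_n,m_n)\to0$. Since $\theta>0$ a.e., $u_n\rightharpoonup\bar u$ in $L^2$. We claim that, for large $n$,
\begin{equation}\label{form}
\int m_nu_n^2\le\frac\mu2\int|\nabla u_n|^2+C .
\end{equation}
For $d\le3$ this follows from the compact embedding $H^1\subset L^4$.

Let $d=4$ and $x_0\in\overline\Omega$. Take cutoffs $0\le\zeta_r\le1$, equal to $1$ near $x_0$ and supported in $B_r(x_0)$, with $\partial_\nu\zeta_r=0$ and $|\nabla^k\zeta_r|\le Cr^{-k}$ for $k\le2$. At a boundary point, use product cutoffs in normal coordinates. From $D(u_n,m_n)\to0$ we have $pu_n(m_n-u_n)=pu_n^2-2\theta\bar u^2+o(1)$ in $L^1$. Testing the equation with $p\zeta_r$ therefore gives
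\[
\lim_{n\to\infty}\int pu_n^2\zeta_r=\int[2\theta\bar u^2\zeta_r-\bar u\A^*(p\zeta_r)].
\]
Since $d=4$ and $\nabla p\in L^4$, the functions $\A^*(p\zeta_r)$ are bounded in $L^2$. Their supports shrink to $x_0$, so the right side tends to $0$ with $r$. Also $m_n-pu_n/(2B)\to0$ in $L^2$. Hence, for each $\ep>0$, $\overline\Omega$ has a finite open cover on whose members $\|m_n\|_2\le\ep$ for large $n$. With a subordinate partition $\sum\chi_k^2=1$, the Sobolev inequality gives
\[
\int m_nu_n^2\le\ep\sum_k\|\chi_ku_n\|_4^2\le C\ep\|\nabla u_n\|_2^2+C_\ep .
\]
This proves \eqref{form}.

Testing the equation with $u_n$ now bounds $u_n$ in $H^1$. So $u_n\to\bar u$ and $m_n\to\bar m=p\bar u/(2B)\le2\bar u$ strongly in $L^2$. The limit solves the steady equation and has net benefit $\Vs$. Since $|\A\bar u|\le\bar u^2\in L^2$, we have $\bar u\in H^2\subset L^q$ for every $q<\infty$, and then $\bar u\in L^\infty$.
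\end{proof}

We next show that the source $\sigma$ can be replaced by concentrated resources. The array of small correctors follows the idea of Cioranescu and Murat \cite{CM}. In the periodic setting, $d_*\ge5$ says that the exponent $2$ exceeds the Fujita exponent $1+2/d$ \cite{Fuj}.

\begin{lem}\label{Lstock}
If $d\ge5$, then $\Vs\ge\Vb$. If $d\ge3$, then $V_\tau\ge\Vb$ for every $\tau>0$.
\end{lem}
\begin{proof}
We work in either setting, with $d_*\ge5$, and write $V$ for $\Vs$ or $V_\tau$. Call $(u,m,\sigma)$ \emph{admissible} if $u\in X$, $\min u>0$, $m,\sigma\ge0$ are bounded, and $Pu\le u(m-u)+\sigma$. Call $\kappa\ge4$ a \emph{price} if
\begin{equation}\label{price}
\int_\Q(u-Bm^2-\kappa B\sigma)\le\frac{|\Q|}{|\Omega|}V\qquad\text{for every admissible triple.}
\end{equation}
By Lemma \ref{Lsub}, this inequality holds when $\sigma=0$. Steady triples with $u\not\equiv0$ are admissible in both settings, so it suffices to prove that $4$ is a price.

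\emph{Step 1: concentrating the source.} Let $z$ stand for $x$ or $(x,t)$. Correspondingly, let $\|z\|$ be $|x|$ or $|x|+|t|^{1/2}$, let $z/r$ be $x/r$ or $(x/r,t/r^2)$, and let $P_0$ be $-\mu\Delta$ or $\partial_t-\mu\Delta$. Take a bounded, compactly supported $\rho\ge0$ on the whole space, with $Y=\int\rho>0$. Let $w$ be its convolution with the fundamental solution of $P_0$. Then
\[
0\le w\le C(1+\|z\|)^{2-d_*},\qquad|\nabla w|\le C(1+\|z\|)^{1-d_*},
\]
and $w\in L^2$ because $d_*>4$.

Fix an admissible triple. Take a grid of boxes with side $\ell$ in space and, in the periodic setting, $\ell^2$ in time. Let $E_k$, with centers $z_k$, be the boxes inside $\Omega$ (respectively $Q_\tau$) on which $\sigma\not\equiv0$. Define
\[
Yr_k^{d_*-4}=\int_{E_k}\sigma,\qquad\rho_k=r_k^{-4}\rho\big((z-z_k)/r_k\big),\qquad w_k=r_k^{-2}w\big((z-z_k)/r_k\big).
\]
Then $r_k^{d_*-4}\le C\ell^{d_*}$, so $\max_kr_k/\ell\to0$ as $\ell\to0$. Also $Y\sum r_k^{d_*-4}\to\int\sigma$. Let $0\le\chi_k\le1$ be rescaled copies of one smooth cutoff, supported inside $E_k$ and equal to $1$ on the concentric box of half the size. Put
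\[
S=\sum\rho_k,\qquad W=\sum\chi_kw_k,\qquad g=S-P_0W .
\]
For small $\ell$, the decay of $w$ gives $|g|\le Cr_k^{d_*-4}\ell^{-d_*}\le C$ on $E_k$, and $\int_{E_k}g=\int\rho_k=\int_{E_k}\sigma$. Hence $g\rightharpoonup\sigma$ in $L^2$. Furthermore,
\[
\int W^2\le\sum r_k^{d_*-4}\int w^2,\qquad\int W\le C\ell^2\sum r_k^{d_*-4}\to0,
\]
so $W\rightharpoonup0$ in $L^2$.

Let $c=m-u$. Fix a large $\Lambda\ge\|c\|_\infty+\|\nabla\cdot\h\|_\infty$ with $Pu+\Lambda u-\sigma\ge1$, and set
\[
u'=u+(P+\Lambda)^{-1}(S-\sigma),\qquad y=u'-u-W .
\]
Then $(P+\Lambda)u'\ge1+S$, so $u'\ge c_0:=\min\psi/\Lambda>0$. Moreover,
\[
(P+\Lambda)y=g-\sigma-\Lambda W-\nabla\cdot(\h W)\rightharpoonup0\quad\text{in }H^* .
\]
Thus $y\to0$ in $L^2$ and $\int u'\to\int u$. From $Pu\le cu+\sigma$ we get $Pu'\le cu'+S-(\Lambda+c)(W+y)\le cu'+S+2\Lambda|y|$. Since $c=m+W+y-u'$, it follows that
\begin{equation}\label{key}
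Pu'\le u'(m+W+e-u')+S,\qquad e=(1+2\Lambda/c_0)|y|\to0\text{ in }L^2 .
\end{equation}

\emph{Step 2: there is a finite price.} For $r>0$, let $\vartheta=r^2$ in the steady setting and $\vartheta=t\in(0,r^2)$ in the periodic setting. Let $\xi=\vartheta-|x|^2$ and $O_r=\{\xi>0\}$. On $O_r$,
\[
P_0\xi^2\le(2+4d\mu+8\mu)\xi-8\mu\vartheta .
\]
Put $C_1=3+4d\mu+8\mu$ and $C_2=C_1^2/(32\mu)$. In Step 1 choose $\rho=C_2\xi^2\vartheta^{-1}\mathbf 1_{O_1}$, formed with $r=1$. Move the origin to $z_k$ and take $r=r_k$. For small $\ell$, the lower order terms of $(P+\Lambda)\xi^2$ are at most $\xi$. So on $O_r$,
\[
(P+\Lambda)(r^{-6}\xi^2)\le r^{-6}(C_1\xi-8\mu\vartheta)\le C_2r^{-6}\xi^2/\vartheta=\rho_k\le(P+\Lambda)u' .
\]
Since $\xi=0$ on the (parabolic) boundary of $O_r$, comparison gives $u'\ge r^{-6}\xi^2$. Hence $S/u'\le C_2/\vartheta$ on $O_r$. In both settings $\int_{O_r}\vartheta^{-2}=Cr^{d_*-4}$; in the periodic one this uses $\int_0^1t^{d/2-2}dt<\infty$. Therefore $\int(S/u')^2\le C(d,\mu)\int\sigma$. The measure of the support of $S$ tends to zero, so $S/u'\to0$ in $L^1$.

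By \eqref{key}, $(u',m',0)$ is admissible with $m'=m+W+e+S/u'$. We have $\limsup\int m'^2\le\int m^2+C(d,\mu)\int\sigma$. Applying \eqref{price} to $(u',m',0)$ and letting $\ell\to0$ shows that every large $\kappa$ is a price.

\emph{Step 3: lowering the price.} The prices form a closed half-line. Suppose that its left end $\kappa$ exceeds $4$. We can choose $\rho$ and a compact set $K$ with
\[
\rho\ge w^2\text{ on }K,\qquad\gamma:=(\kappa-4)\int_Kw^2-\int_{K^c}w^2>0 .
\]
Indeed, start from any $\rho_0$ as in Step 1, and take $K$ so large that the second condition holds for it. Then use $\rho=\alpha(\rho_0+\delta\mathbf 1_K)$, choosing first $\delta$ and then $\alpha$ small.

Apply Step 1 with this $\rho$. Let $b=W$ on the rescaled copies of $K$, and $b=0$ elsewhere. For small $\ell$ we have $\chi_k=1$ on these copies, and $S\ge bW$. Put
\[
m'=m+W+e+b,\qquad\sigma'=S-bW+b|y|\ge(S-bu')_+ .
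\]
By \eqref{key}, $(u',m',\sigma')$ is admissible. Moreover,
\begin{align*}
\int(m'^2+\kappa\sigma')&\le\int m^2+\sum r_k^{d_*-4}\Big(4\int_Kw^2+\int_{K^c}w^2+\kappa Y-\kappa\int_Kw^2\Big)+o(1)\\
&=\int m^2+\Big(\kappa-\frac\gamma Y\Big)\int\sigma+o(1).
\end{align*}
Apply \eqref{price} to $(u',m',\sigma')$ and let $\ell\to0$. Since $\gamma/Y$ does not depend on the triple, $\max\{4,\kappa-\gamma/Y\}$ is a price. This is a contradiction.
\end{proof}

Theorem \ref{T1}(i) uses a different mechanism, which also works for $d=1,2$. We first exhibit it on three patches: a small nursery, a wide channel and a lake. Their populations $N_i$ satisfy
\begin{equation}\label{patch}
N_i'+F_i-F_{i-1}=N_i\Big(m_i-\frac{N_i}{a_i}\Big),\qquad i=1,2,3,
\end{equation}
and the net benefit is $\sum_i(N_i-a_im_i^2)$. The fluxes and areas are $F_0=F_3=0$ and
\[
F_1=kN_1-\frac{N_2}k,\qquad F_2=\frac{N_2}{4-\eta}-\frac{N_3}k,\qquad(a_1,a_2,a_3)=\Big(\frac a{k^2},a,1\Big),\qquad a=\eta^{-4}.
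\]

\begin{lem}\label{Lpatch}
Fix $0<\eta\le1/64$ and let $k$ be sufficiently large.

(a) Every steady solution of \eqref{patch} with $N_i,m_i\ge0$ has net benefit at most $1$.

(b) There are continuous periodic $m_i\ge0$, not all zero, such that every non-zero non-negative solution of \eqref{patch} with the same period has mean net benefit at least $\frac1{4\eta}-2$.
\end{lem}
\begin{proof}
(a) Let $\Gamma=\sum a_im_i^2$. The sum of the three equations gives $\sum N_i^2/a_i\le\Gamma$. The sum of the first two gives $F_2\le\Gamma/4$, so $N_2\le(1-\eta/4)\Gamma+4N_3/k$. For large $k$ the net benefit is therefore at most $2\sqrt\Gamma-\eta\Gamma/4$. We may thus assume $\sqrt\Gamma\le8/\eta$, which implies $m_1\le k/8$ and $m_2\le1/8$.

The first equation gives $F_1\le kN_1/8$, hence $N_1\le8N_2/(7k^2)$ and $F_1\le N_2/(7k)$. The second gives
\[
\frac{N_2}4-\frac{N_3}k\le F_2\le\Big(\frac1{7k}+\frac18\Big)N_2 .
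\]
So $N_1$, $N_2$ and $F_2$ are $O(1/k)$. The third equation reads $N_3^2=m_3N_3+F_2$, whence $N_3\le m_3+O(k^{-1/2})$. The net benefit is at most $\frac14+O(k^{-1/2})$.

(b) Let $f=1/(4\eta^2)$, so that $f<a=16f^2$. Choose a smooth function $\chi$ of period $k^{-1/4}$ and mean $f/a$, with $k^{-2}\le\chi\le1$ and $|\chi'|\le\sqrt k\,\chi$, which equals $k^{-2}$ or $1$ except during a fraction $O(k^{-1/4}\log k)$ of the time. Put
\[
n_1=\frac{a\chi}k,\qquad n_2=(4-\eta)f+\int_0^t(a\chi-f),\qquad n_3=\sqrt f,\qquad
m_i=\Big(\frac{n_i}{a_i}+\frac{n_i'+F_i(n)-F_{i-1}(n)}{n_i}\Big)_+ .
\]
For large $k$, $n$ is a positive periodic subsolution of \eqref{patch}. As $k\to\infty$ we have, uniformly in $t$, $n_2\to(4-\eta)f$, $m_2\to(4-\eta)f/a$ and $m_3\to0$. Also
\[
\frac{m_1}k=\Big(\chi+1+\frac{\chi'}{k\chi}-\frac{n_2}{ak\chi}\Big)_+ .
\]
This is at most $3$, tends to $2$ where $\chi=1$, and vanishes for large $k$ where $\chi=k^{-2}$. So the mean of $a_1m_1^2$ tends to $4f$. The mean of $\sum(n_i-a_im_i^2)$ therefore tends to
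\[
(4-\eta)f+\sqrt f-4f-\frac{(4-\eta)^2f^2}a\ge\frac1{4\eta}-1 .
\]

A non-zero non-negative periodic solution $N$ is positive, because the system is cooperative and irreducible. Suppose that $\max_{i,t}n_i/N_i>1$. At a maximum point we would have $0=(\log(n_i/N_i))'\le(N_i-n_i)/a_i<0$. Hence $N\ge n$, and (b) follows.
\end{proof}

\section{The proof of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
Integrating \eqref{id2} over a period gives $\Vp\le\Vb$. So (ii) follows from Lemma \ref{Lstock}.

For (i), the substitution $(u,m)\mapsto\lambda(u,m)(x,\lambda t)$ changes $(\mu,\h,B)$ into $(\lambda\mu,\lambda\h,B/\lambda)$ and multiplies both $\Vs$ and $\Vp$ by $\lambda$. We may therefore take $B=1$ and let $\mu\to\infty$. We shall obtain \eqref{patch} in this limit.

\emph{Step 1: the advection.} Divide $\Omega$ into consecutive connected regions $D_1,G_1,D_2,G_2,D_3$. If $d=1$, these are five intervals. If $d\ge2$, they are a small ball, three concentric shells around it, and the rest of $\Omega$. Fix $\eta$ and $k$ as in Lemma \ref{Lpatch}. Multiplying all $a_i$ and $N_i$ by $\beta>0$ preserves \eqref{patch} and multiplies the net benefit by $\beta$. We do this with $\beta$ so small that $a_i<|D_i|$. Choose $w_i,c_i>0$ such that $F_i=c_i(N_i/w_i-N_{i+1}/w_{i+1})$ for $i=1,2$.

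Take a smooth $\phi\ge0$ on $\overline\Omega$, vanishing exactly on $\overline G_1\cup\overline G_2$, with
\[
\int_{D_i}\phi^2=w_i,\qquad\int_{D_i}\phi^4=w_i^2/a_i .
\]
This is possible because $(\int_{D_i}\phi^2)^2/\int_{D_i}\phi^4$ takes every value in $(0,|D_i|)$. Let $\pi_i=\phi^2\mathbf 1_{D_i}/w_i$. Let $e_i$ be the continuous function which equals $\delta_{ij}$ on $D_j$ and is harmonic in $G_1\cup G_2$. Take a smooth $\gamma>0$ on $\overline\Omega$, constant on each $G_i$, with $\int_{G_i}\gamma|\nabla e_i|^2=c_i$. Define
\[
\psi_\mu=\phi^2+\gamma/\mu,\qquad\h=\mu\nabla\log\psi_\mu .
\]
For $u=\psi_\mu v$ we have $\A u=\nabla\cdot[(\mu\phi^2+\gamma)\nabla v]$. Put $E=\int_\Omega(\mu\phi^2+\gamma)|\nabla v|^2$. Below, constants do not depend on $\mu\ge1$.

\emph{Step 2: passage to the limit.} The Poincar\'e inequality gives $\|v\|_{H^1}^2\le C(E+\|u\|_2^2)$. If the right side stays bounded as $\mu\to\infty$, then every weak limit of $v$ is constant on each $D_i$. By Rellich's theorem and homogeneity,
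\begin{equation}\label{proj}
\Big\|u-\sum_i\pi_i\int ue_i\Big\|_2^2\le o(1)\,(E+\|u\|_2^2)\qquad\text{as }\mu\to\infty,
\end{equation}
uniformly in $v\in H^1(\Omega)$.

Consider pairs with a fixed period $\tau$, possibly steady, such that $\int_0^\tau(E+\|m\|_2^2)\,dt\le C$. Since $\phi\nabla e_i=0$,
\begin{equation}\label{test}
\frac d{dt}\int ue_i+\int\gamma\nabla v\cdot\nabla e_i=\int u(m-u)e_i .
\end{equation}
So $\int ue_i$ is bounded in $W^{1,1}(0,\tau)$, and along a subsequence it converges in $L^2(0,\tau)$ to some $N_i\ge0$. By \eqref{proj}, $u\to\sum N_i\pi_i$ in $L^2(Q_\tau)$. We may also assume $m\rightharpoonup m_\infty$ in $L^2$ and $v\rightharpoonup v_\infty$ in $L^2(0,\tau;H^1)$. Then $v_\infty=N_i/w_i$ on $D_i$. Since $e_i$ is harmonic in the gaps, $\int\gamma\nabla v_\infty\cdot\nabla e_i=F_i-F_{i-1}$. Thus \eqref{test} converges to \eqref{patch} with $m_i=\int m_\infty\pi_i$. The Cauchy--Schwarz inequality gives $a_im_i^2\le\int_{D_i}m_\infty^2$.

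\emph{Step 3: steady controls.} For a steady pair with non-negative net benefit, \eqref{apriori} bounds $\|u\|_2$ and $\|m\|_2$. Test the equation with $v$ and use $H^1\subset L^4$, which holds since $d\le4$:
\[
E\le\int m\psi_\mu v^2\le C\|\phi v\|_4^2+\frac C\mu\|v\|_4^2\le\frac C\mu(E+1)+C\int(\phi^2+|\nabla\phi|^2)v^2 .
\]
Since $\nabla\phi=0$ wherever $\phi=0$, we have $\phi^2+|\nabla\phi|^2\le\ep+C_\ep\phi^4$. The last integral is thus at most $C\ep(E+1)+C_\ep$. Hence $E$ is bounded for large $\mu$. Step 2 and Lemma \ref{Lpatch}(a) give $\limsup_{\mu\to\infty}\Vs\le\beta$.

\emph{Step 4: a periodic control.} Take $m_i(t)$ from Lemma \ref{Lpatch}(b), with period $\tau$, and set $m=\mu^{-1}+\sum a_im_i\pi_i$. Then $m\le C\psi_\mu$, $\int m\pi_i\to m_i$ and $\int_\Omega m^2\to\sum a_im_i^2$. A small multiple of $\psi_\mu$ is a subsolution, so Lemma \ref{Lsub} gives a positive periodic state $u$. Testing with $v$, and with $1/v$ as in \cite{Lou}, we obtain
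\[
\int_0^\tau E\,dt\le C\int_{Q_\tau}u^2\le C,\qquad\int_{Q_\tau}\psi_\mu u\ge\int_{Q_\tau}\psi_\mu m\ge c>0 .
\]
So Step 2 applies, and the limit $N$ is not zero. Lemma \ref{Lpatch}(b) gives $\liminf_{\mu\to\infty}\Vp\ge\beta(\frac1{4\eta}-2)$. It remains to choose $\eta$ with $\frac1{4\eta}-2>K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The upper bounds for $\Vp$ and $J$ follow by integrating \eqref{id2}, since $0\le p\le4B$. Part (i) then follows from Lemma \ref{Lstock}, and part (ii) from Lemma \ref{LC}(a). If $d=3,4$ and $\Vp=\Vs$, then $\Vs=\Vb$ by (i), and Lemma \ref{LC}(b) gives \eqref{C}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Suppose that $\Vp=\Vs$ along a sequence $\mu\to0$. By Theorem \ref{T2}(iii) and Lemma \ref{LC}(a), for each such $\mu$ there is a bounded steady pair with
\begin{equation}\label{sys}
-\A u=u(m-u),\qquad m=\frac{pu}{2B},\qquad\A^*p=2\theta u-1,\qquad0\le p\le4B .
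\end{equation}
Here $p\in W^{2,q}$ for all $q<\infty$, and $\|u\|_2\le C$ by \eqref{apriori}. Constants do not depend on $\mu$. We shall show that $u\to0$ near the given streamline. The argument combines the critical case of the test function method \cite{MP} with an Agmon-type weighted estimate \cite{Agm}.

Use flow coordinates $(t,y)$, where $y\in\R^2$ parametrizes $\partial\Omega$ near the starting point and $t$ is the travel time from the boundary. Thus $\h\cdot\nabla=\partial_t$. For small $\delta$ with $t_*-3\delta>4B$, put
\[
\T_i=\{0\le t\le t_*-i\delta,\ |y|_\infty\le(4-i)\delta\},\qquad i=0,1,2,3 .
\]
The coordinates are smooth and non-degenerate on $\T_0$. This tube meets $\partial\Omega$ only at $t=0$, and $\h\cdot\nu<0$ there.

\emph{Step 1: a local inequality for the cost.} Let $\zeta=\chi^4$, where $\chi$ is smooth and $\partial_\nu\chi=0$. Testing the first equation of \eqref{sys} with $p^2\zeta$ gives
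\[
\int\zeta\Big[\Big(3-\frac p{2B}\Big)p^2u^2+2\mu u|\nabla p|^2\Big]=\int\big[2pu\zeta-4\mu up\nabla p\cdot\nabla\zeta-up^2\A^*\zeta\big].
\]
Absorb the mixed term by Young's inequality, and use $pu=2Bm$ and $p\le4B$. We get
\begin{equation}\label{local}
\int\zeta m^2\le\frac1B\int\zeta m+2\int m\Big(|\A^*\zeta|+2\mu\frac{|\nabla\zeta|^2}\zeta\Big).
\end{equation}

\emph{Step 2: the cost is small in thin tubes.} For $(t_0,y_0)\in\T_1$ and small $R>0$, let
\[
Z_R=\{t\ge0,\ |t-t_0|\le R,\ |y-y_0|_\infty\le\sqrt{\mu R}\},\qquad\mathcal I(R)=\mu^{-1}\int_{Z_R}m^2 .
\]
For each coordinate $\xi\in\{t,y_1,y_2\}$, set $\tilde\xi=\xi-te^{-t/\mu}\,(\partial_\nu\xi/\partial_\nu t)(0,y)$. Then $\partial_\nu\tilde\xi=0$ at $t=0$, and
\[
|\tilde\xi-\xi|\le C\mu,\qquad|\nabla\tilde\xi|+|\A^*\tilde t|\le C,\qquad|\A^*\tilde y|\le C(\mu+e^{-t/(2\mu)}).
\]
Fix $\chi_0\in C_c^\infty((-2,2)^3)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-\frac32,\frac32]^3$. Let $\chi=\chi_0\big((\tilde t-t_0)/R,(\tilde y-y_0)/\sqrt{\mu R}\big)$. When $\mu/R$ is small, $\chi=1$ on $Z_R$, $\chi=0$ outside $Z_{4R}$, and
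\[
|\A^*\zeta|+2\mu\frac{|\nabla\zeta|^2}\zeta\le C\chi^2\omega\,\mathbf 1_{Z_{4R}\setminus Z_R},\qquad\omega=\frac1R+\frac{e^{-t/(2\mu)}}{\sqrt{\mu R}} .
\]
Because $d=3$, the cross-section of $Z_{4R}$ has area $O(\mu R)$. Hence $|Z_{4R}|\le C\mu R^2$ and $\int_{Z_{4R}}\omega^2\le C\mu$. Now \eqref{local} gives
\[
\int\chi^4m^2\le C\mu R^2+C\Big(\mu\int_{Z_{4R}\setminus Z_R}\chi^4m^2\Big)^{1/2}.
\]
It follows that
\[
\mathcal I(R)\le C\qquad\text{and}\qquad\mathcal I(R)\le CR^2+C\big(\mathcal I(4R)-\mathcal I(R)\big)^{1/2},
\]
with $C$ independent of $R$ and of the center. Among the radii $R=4^{-i}$, $n<i\le2n$, one has $\mathcal I(4R)-\mathcal I(R)\le C/n$. Since $\mathcal I$ is non-decreasing, $\mathcal I(4^{-2n})\le Cn^{-1/2}$ for small $\mu$. So for each $\ep>0$ there is $R>0$ such that
\begin{equation}\label{small}
\int_{Z_R}m^2\le\ep\mu\qquad\text{for all centers in }\T_1\text{ and all small }\mu .
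\end{equation}

\emph{Step 3: the population is washed out.} We choose first $\ep$, then $R$ as in \eqref{small}, then a constant $K$, and finally $\mu$. Cover $\T_2$ by grid cells $D_{ik}=[i\mu,(i+1)\mu]\times S_k\subset\T_1$, where the $S_k$ are squares of side $\sqrt{\mu R}$. Let $\alpha_{ik}=\mu^{-1}\int_{D_{ik}}m^2$. By \eqref{small}, $\alpha_{ik}\le\ep$ and $\sum_i\alpha_{ik}\le C_R$.

On a cell, Ladyzhenskaya's inequality in $y$ and the one-dimensional Sobolev inequality in $t$ give
\[
\|f\|_4^4\le C\big(\mu^{-1}\|f\|_2^2+\mu\|\nabla f\|_2^2\big)\big(\|\nabla f\|_2^2+(\mu R)^{-1}\|f\|_2^2\big).
\]
Use $\int mf^2\le(\alpha_{ik}\mu)^{1/2}\|f\|_4^2$ and Young's inequality. There is $C_0$, independent of $\ep$ and $R$, such that if $C_0\ep\le\frac12$, then
\begin{equation}\label{cell}
\int_{D_{ik}}mf^2\le\mu\int_{D_{ik}}|\nabla f|^2+\Big(\frac1R+\frac{C_0\alpha_{ik}}\mu\Big)\int_{D_{ik}}f^2 .
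\end{equation}
Take $0\le b_k(y)\le1$, equal to $1$ on $S_k$ and supported in the tripled square, with $|\nabla_yb_k|\le C/\sqrt{\mu R}$. Define
\[
\lambda=\frac{2C_0}\mu\sum_{i,k}\alpha_{ik}\mathbf 1_{[i\mu,(i+1)\mu)}(t)\,b_k(y),\qquad\Theta=Kt+\int_0^t\lambda(s,y)\,ds .
\]
Then $\mu\lambda\le C\ep$, $0\le\Theta\le Kt_*+C_R$, and $\mu|\nabla\Theta|^2\le C\mu(K+\lambda)^2+C_R$. So for small $\ep$ and small $\mu K$,
\begin{equation}\label{weight}
\partial_t\Theta-2\mu|\nabla\Theta|^2\ge\tfrac12(K+\lambda)-C_R .
\end{equation}

Fix a smooth cutoff $\eta\ge0$, supported in $\T_2$, equal to $1$ on $\T_3$ and non-increasing in $t$. Put $g=\eta e^{-\Theta}$ and $f=ug$. Testing the state equation with $ug^2$ gives
\[
\int\big[\mu|\nabla f|^2-\mu u^2|\nabla g|^2-f\h\cdot\nabla f-u^2g\,\partial_tg\big]\le\int mf^2 .
\]
Since $\h\cdot\nu<0$ on $\T_0\cap\partial\Omega$, we have $-\int f\h\cdot\nabla f\ge-C\int f^2$. Since $\partial_t\eta\le0$, we have $-u^2g\,\partial_tg\ge f^2\partial_t\Theta$. Therefore
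\[
\mu\int|\nabla f|^2+\int\big(\partial_t\Theta-2\mu|\nabla\Theta|^2-C\big)f^2\le\int mf^2+2\mu\int u^2|\nabla\eta|^2 .
\]
By \eqref{cell}, $\int mf^2\le\mu\int|\nabla f|^2+\int(R^{-1}+\lambda/2)f^2$. Together with \eqref{weight}, this yields $(K/2-C_R)\int f^2\le C\mu$. Taking $K$ large, we conclude that $u\to0$ in $L^2(\T_3)$.

\emph{Step 4: the contradiction.} Let $p_0$ be a weak-$*$ limit of $p$ in $L^\infty$. By \eqref{sys} and Step 3, $\partial_tp_0=-1$ in the interior of $\T_3$, in the sense of distributions. The length of $\T_3$ in $t$ exceeds $4B$, while $0\le p_0\le4B$. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
In case (i), fix a periodic pair $(u^\circ,m^\circ)$ with mean net benefit $V^\circ>\Vs$. In case (ii), take the optimal steady pair, for which $V^\circ=\Vb$. Choose $C^\circ$ with $u^\circ\le C^\circ\psi$, and let $M_0=\max\{\|m^\circ\|_\infty,C^\circ+1\}$.

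Use $m=0$ until $t=1$, when $u\ge\delta\psi$ for some $\delta\in(0,C^\circ)$. Then use $m=C^\circ+1$ until the subsolution $\delta e^{t-1}\psi$ reaches $C^\circ\psi$. Afterwards use $m^\circ$, so that $u\ge u^\circ$ by comparison. This shows that
\begin{equation}\label{lower}
J(m_T)\ge TV^\circ-C .
\end{equation}
Comparison with a large multiple of $\psi$ also bounds $u_T$ uniformly in $T$.

(i) The first claim follows from \eqref{lower}. Let $U_T$ and $g_T$ be the time averages of $u_T$ and $m_T$. If the second claim fails, then $\frac1T\int_{Q_T}|m_T-g_T|^2\to0$ along a sequence. Averaging \eqref{state} shows that $\A U_T$ is bounded in $L^\infty$. By Jensen's inequality,
\[
-\A U_T\le U_T(g_T-U_T)+o(1),
\]
with an error which tends to $0$ in $L^2(\Omega)$. Along a subsequence, $U_T\to U_\infty\in X$ uniformly and $g_T\to g$ weakly-$*$ in $L^\infty$. Then $-\A U_\infty\le U_\infty(g-U_\infty)$. By Lemma \ref{Lsub}, $\limsup J(m_T)/T\le\int(U_\infty-Bg^2)\le\Vs$ along this subsequence. This contradicts \eqref{lower}.

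(ii) By \eqref{id2} and \eqref{lower}, $\int_0^TD(u_T,m_T)\,dt\le C$. Hence, for each $\ep>0$,
\[
\frac1T\int_{Q_T}|u_T-\bar u|^2\le\frac C{\ep T}+C\,|\{\theta<\ep\}| .
\]
Since $\theta>0$ a.e., the left side tends to $0$. The second term of $D$ then gives the claim for $m_T$, because $\bar m=p\bar u/(2B)$.

The last statement of the theorem is Theorem \ref{T2}(iii).
\end{proof}

\section{Examples and remarks}

\textbf{The effect of the advection function.} Suppose that $\nabla\cdot\h=0$ and $\h\cdot\nu=0$, which includes $\h=0$. Then $u=m=1/(2B)$ is a steady pair attaining the bound $|\Omega|/(4B)$ in \eqref{apriori}. So \eqref{C} holds and pulsing gains nothing, in every dimension and for all $\mu$ and $B$.

Now let $d=3$, let $\h\ne0$ be constant, and suppose that $\Omega$ contains a closed segment parallel to $\h$ of length greater than $4B|\h|$. By Sard's theorem, almost every line parallel to $\h$ is transversal to $\partial\Omega$. A small translate of the segment, extended backwards to the boundary, therefore satisfies the hypothesis of Theorem \ref{T3}. For small diffusion, a uniform current in any such habitat makes periodic control strictly better than steady control.

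\textbf{The effect of the cost constant.} If $d=3$ and $\h\cdot\nu<0$ at some boundary point, then the hypothesis of Theorem \ref{T3} holds for every sufficiently small $B$. The threshold $\mu_0$ depends on $B$.

\textbf{The effect of the maximum resource.} A strict gain $\Vp>\Vs$ is realized by one bounded control, so it is present for every large fixed $M$. In contrast, the controls in Lemma \ref{Lstock} have no common bound. Theorem \ref{T1}(ii) therefore does not exclude a gain at a fixed $M$ when $d\ge5$.

\textbf{The effect of the dimension.} For $d=1,2$ we have shown that \eqref{C} is sufficient for steady optimality and that the gain can be arbitrarily large. We do not have a necessary and sufficient condition in these dimensions, and we do not know whether a uniform current can produce a gain there.

\end{document}
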